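# Data-Monotone Risk-Aware Bayesian Optimal Experimental Design for Nonlinear and Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which risk-aware criteria for Bayesian optimal experimental design never decrease when a sensor is added. A criterion here is any law-invariant, translation-equivariant functional of the realized information gain that satisfies a mild continuity condition, and the prior is uniform on a cube in $\mathbb R^p$. Over polynomial forward models with Gaussian noise, with any degree and any number of sensors, a criterion is monotone in the data if and only if it is monotone in the increasing convex order. The expected information gain is then the only such criterion that never exceeds the mean. Over models with log-concave likelihoods, another explicit order characterizes the monotone criteria, and the most risk-averse one is entropic risk with coefficient exactly $1/p$. Mean–variance with a nonzero penalty and conditional value-at-risk fail over both classes, in every dimension. For Rényi information gain of order below one, we classify the monotone criteria over the nonlinear class and show that Sibson's information is the most risk-averse. Finally, for any prior and any posterior with a bounded density ratio, we give an exact formula for the largest entropic coefficient at which no further observation is harmful.

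*Keywords:* risk-aware experimental design, information gain, Blackwell order, entropic risk, log-concavity

*MSC codes:* 62K05, 62F15, 62B15, 60E15, 94A17

## 1 Introduction

Data are expensive, and optimal experimental design (OED) supplies rules for deciding which data to collect; see [6] for a review. The usual Bayesian rule maximizes the expected information gain (EIG) [10]. Part of its justification is that a free additional measurement can never lower it. Sensor selection depends on this property. Without it, an optimizer can improve its objective by switching off a working instrument.

The EIG ignores the chance that a particular experiment turns out to be uninformative. Shen and Huan [14] therefore subtract a multiple of the variance of the realized information gain. They leave open how the penalty should be chosen, and they propose worst-case risk, entropic risk and conditional value-at-risk (CVaR) as alternatives. Meyer, Dahlke and Huan [11] note that a variance penalty can reject a uniformly larger gain, and develop the CVaR criterion, which does not. Jakeman et al. [8] apply risk measures to posterior predictive uncertainty.

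However, preferring larger gains is different from preferring more data. Table 1 compares one and two tosses of a coin whose bias has a uniform prior. After one head and one tail, the posterior is closer to the prior than it was after the first toss. The worst-case criterion, and CVaR over any tail of probability at most $1/3$, therefore prefer one toss to two.

| Experiment | Realized information gain (nats) | Probability |
|---|---|---|
| One toss | $\log 2-1/2\approx0.193$ | $1$ |
| Two tosses, results differ | $\log 6-5/3\approx0.125$ | $1/3$ |
| Two tosses, results agree | $\log 3-2/3\approx0.432$ | $2/3$ |

*Table 1: Utility distributions for two nested experiments.*

For expectations of a function of the posterior, monotonicity in the data is understood through convexity [2, 4]; see [7] for a recent treatment in OED. It is also known that departures from expected utility can create aversion to information [17].

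The closest classification is that of Rubboli, Haapasalo and Tomamichel [13]. They characterize the additive conditional entropies on finite alphabets, and determine which exponential averages of Rényi entropies respect data processing over all such alphabets. A related exponential average, Sibson's information [15], has been proposed as a robust design criterion [1]. These results do not classify nonadditive criteria such as CVaR. They also do not address experiments restricted to Gaussian sensors or to log-concave likelihoods, where more criteria might be acceptable.

This paper determines how much risk aversion is compatible with preferring more data. For continuous, law-invariant, translation-equivariant criteria and a uniform prior on a cube, the main contributions are as follows:

- A necessary and sufficient condition for monotonicity over polynomial models with Gaussian noise. It leaves no room for risk aversion in the Kullback–Leibler (KL) gain. For the Rényi gain of order $\alpha<1$, the largest entropic coefficient is $(1-\alpha)/\alpha$.
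- A necessary and sufficient condition over log-concave models with $p$ parameters. Here risk aversion in the KL gain is possible, up to the sharp entropic coefficient $1/p$.
- A proof that mean–variance and CVaR fail in each of these settings, and a description of all monotone criteria that add over independent problems.

We also obtain the exact risk threshold of an individual posterior with a bounded density ratio, for an arbitrary prior.

The positive half of the log-concave result uses a theorem of Fradelizi, Madiman and Wang [5]. It passes through an inequality that, for log-concave measures, is the zero-curvature limit of one due to Bolley, Gentil and Guillin [3]. The converse statements come from weak sensors that make the realized gain perform a random walk with a prescribed drift.

Section 2 formulates the problem, and Section 3 states the classification. Section 4 constructs the sensors for the two model classes, and Section 5 concludes. The remaining derivations are in Appendix A.

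## 2 Problem formulation

### 2.1 Background of information-based OED

Let $\Theta$ have prior $\pi$. Unless stated otherwise, $\pi$ is uniform on $[0,1]^p$. We identify a design with its observation $Y$, and assume that likelihoods have densities. Write $\mu_y=f_y\pi$ for the posterior given $Y=y$. The realized KL and Rényi information gains are

$$
u_1(Y)=\int f_Y\log f_Y\,d\pi,\qquad u_\alpha(Y)=\frac1{\alpha-1}\log\int f_Y^\alpha\,d\pi\quad(0<\alpha<1).
$$

They satisfy $0\le u_\alpha\le u_1$. The EIG is $\mathbb E u_1(Y)$, and $u_1$ is the utility used in [11, 14].

An observation $Y'$ *refines* $Y$ if $\Theta$ and $Y$ are conditionally independent given $Y'$. In that case

$$
\mathbb E[\mu_{Y'}\mid Y]=\mu_Y,\qquad \mu_{Y'}\ll\mu_Y\quad\text{almost surely}. \tag{1}
$$

The second relation holds because $\mu_{Y'}\ll\pi$ and $\mathbb P(f_Y(\Theta)=0)=0$.

We consider two classes. In each, an experiment is a finite collection of sensors that are conditionally independent given $\Theta$.

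- **Nonlinear class $\mathcal N_p$.** A sensor returns $G(\Theta)+\mathcal E$, where $G$ is a real polynomial of any degree and $\mathcal E$ is standard normal.
- **Log-concave class $\mathcal L_p$.** A sensor has a likelihood that is log-concave in $\theta$ for each outcome, with the value zero allowed. Linear models with log-concave noise and logistic regression are examples, as is the coin in Table 1.

### 2.2 Risk-aware design criteria

Let $\mathcal X$ be the set of real random variables that are bounded below and have finite moments of all orders. We say that $X_n\to X$ *regularly* if $X_n\to X$ in distribution, the $X_n$ have a common lower bound, and $\sup_n\mathbb E|X_n|^q<\infty$ for every $q\geq 1$.

A *criterion* is a map $\rho:\mathcal X\to\mathbb R$ that depends only on the distribution, is continuous under regular convergence, and satisfies

$$
\rho(0)=0,\qquad \rho(X+c)=\rho(X)+c\quad(c\in\mathbb R).
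$$

Larger values are preferred. We do not assume monotonicity, concavity or additivity.

Examples include the mean–variance objective $J_\lambda(X)=\mathbb EX-\lambda\operatorname{Var}X$, the mean minus a multiple of the standard deviation, and lower-tail CVaR. Another is entropic risk,

$$
K_\gamma(X)=-\frac1\gamma\log\mathbb Ee^{-\gamma X}\quad(\gamma>0),\qquad K_0(X)=\mathbb EX.
$$

Quantiles and the worst case are not continuous in this sense, so the classification does not cover them. Table 1 already rules out the worst case over $\mathcal L_p$.

### 2.3 A family of stochastic orders

For $\gamma\ge0$, write $X\preceq_\gamma X'$ if the two variables can be coupled so that, almost surely,

$$
\mathbb E[e^{-\gamma X'}\mid X]\le e^{-\gamma X}\quad(\gamma>0),\qquad \mathbb E[X'\mid X]\ge X\quad(\gamma=0). \tag{2}
$$

In words, each value of $X$ is replaced by a gamble that an agent using $K_\gamma$ would accept in exchange for it. By Strassen's theorem [16], $\preceq_0$ is the increasing convex order, and $\preceq_\gamma$ is that order applied to $-e^{-\gamma X}$. The proofs use only definition (2).

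## 3 Classification of data-monotone criteria

### 3.1 Main theorem

**Theorem 1.** *Fix $p\ge1$, the uniform prior on $[0,1]^p$, and one row of the following table.*

| Class | Utility $u$ | Threshold $\gamma^*$ |
|---|---|---|
| $\mathcal N_p$ | $u_1$ | $0$ |
| $\mathcal N_p$ | $u_\alpha$, $0<\alpha<1$ | $(1-\alpha)/\alpha$ |
| $\mathcal L_p$ | $u_1$ | $1/p$ |

*For a criterion $\rho$, the following are equivalent. In (i) and (ii), only utilities belonging to $\mathcal X$ are compared.*

*(i) $\rho(u(Y))\le\rho(u(Y,Z))$ for every experiment $Y$ in the class and every additional sensor $Z$ from the class.*

*(ii) $\rho(u(Y))\le\rho(u(Y'))$ for every experiment $Y$ in the class and every refinement $Y'$, whether or not $Y'$ is in the class.*

*(iii) $\rho(X)\le\rho(X')$ whenever $X,X'\in\mathcal X$ and $X\preceq_{\gamma^*}X'$.*

We call such a criterion *data-monotone*. Clearly (ii) implies (i). We prove that (iii) implies (ii) in Section 3.3, and that (i) implies (iii) in Sections 3.4 and 4.

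### 3.2 Consequences for the choice of criterion

**Corollary 2.** *In each setting of Theorem 1:*

*(a) Every data-monotone criterion satisfies $\rho\ge K_{\gamma^*}$. For $\gamma\geq 0$, the criterion $K_\gamma$ is data-monotone if and only if $\gamma\le\gamma^*$.*

*(b) $J_\lambda$ is data-monotone only for $\lambda=0$.*

*(c) A positively homogeneous, data-monotone criterion with $\rho\le\mathbb E$ equals $\mathbb E$. In particular, CVaR fails for every tail probability in $(0,1)$.*

*(d) A criterion is data-monotone and additive over independent summands if and only if $\rho=\int_{[0,\gamma^*]}K_\gamma\,m(d\gamma)$ for a probability measure $m$.*

*For the KL gain over $\mathcal N_p$, the only data-monotone criterion with $\rho\le\mathbb E$ is the EIG.*

*Proof.* (a) The constant $K_{\gamma^*}(X)$ precedes $X$ in $\preceq_{\gamma^*}$, which gives the lower bound. Taking $\gamma^*=0$ proves the last sentence of the corollary. If $\gamma>\gamma^*$, then $K_\gamma(X)<K_{\gamma^*}(X)$ for nonconstant $X$, so $K_\gamma$ fails. If $\gamma\le\gamma^*$, conditional Jensen shows that $X\preceq_{\gamma^*}X'$ implies $X\preceq_\gamma X'$, and hence $K_\gamma(X)\le K_\gamma(X')$.

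(b) By (iii), $X\le X'$ implies $\rho(X)\le\rho(X')$. A variable uniform on $\{0,t\}$ then gives $0\le t/2-\lambda t^2/4\le t$ for all $t>0$. This forces $\lambda=0$.

(c) By (a), $\rho(X)=\rho(tX)/t\ge K_{t\gamma^*}(X)$, which tends to $\mathbb EX$ as $t\downarrow0$.

Part (d) is proved in Appendix A.4. ∎

For the Rényi gain, the extremal value $K_{\gamma^*}(u_\alpha(Y))$ is Sibson's information of order $\alpha$. Its monotonicity is classical. Part (a) shows that no data-monotone criterion, additive or not, is ever more pessimistic.

The corollary also bears on the choice of penalty in [14]. Since $K_\gamma(X)=\mathbb EX-\frac\gamma2\operatorname{Var}X+O(\gamma^2)$, the entropic counterpart of $J_\lambda$ is $K_{2\lambda}$. For $\lambda\geq0$, it is data-monotone over $\mathcal L_p$ exactly when $\lambda\le1/(2p)$.

### 3.3 Risk threshold of a single posterior

In the next theorem the prior $\pi$ is arbitrary. Write $D(\mu)=\mathrm{KL}(\mu\|\pi)$. For a probability measure $\mu=f\pi$ with $f$ bounded, define

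$$
d(\mu)=\sup_{\beta>0,\ \beta\ne1}\frac{\log\int f^\beta\,d\pi-(\beta-1)D(\mu)}{\beta-1-\log\beta}. \tag{3}
$$

For a posterior, this depends only on the evidence of the tempered likelihood as a function of $\beta$. Letting $\beta\to1$ gives $d(\mu)\ge\operatorname{Var}_\mu(\log f)$.

**Theorem 3.** *Let $\mu=f\pi$ with $f$ bounded, and let $d>0$. The inequality*

$$
\mathbb E\,e^{-D(\nu)/d}\le e^{-D(\mu)/d} \tag{4}
$$

*holds for every random probability measure $\nu\ll\mu$ with $\mathbb E\nu=\mu$ if and only if $d\ge d(\mu)$. If $d<d(\mu)$, it fails for the update of $\mu$ by a single binary observation. Moreover:*

*(a) If $\pi$ is uniform on a convex body in $\mathbb R^p$ and $f$ is log-concave, then $d(\mu)\le p$.*

*(b) If $f\le e^L$, then $d(\mu)\le(L+4)^2/4$. If $\pi$ is nonatomic, then for each $L\geq0$ some density $f\le e^L$ has $d(\mu)\ge L^2/4$.*

The proof is in Appendix A.1. An experimenter who holds the posterior $\mu$ and uses $K_\gamma$ therefore accepts every further observation exactly when $\gamma\, d(\mu)\le1$.

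*Proof that (iii) implies (ii) in Theorem 1.* It suffices to verify (2) for $X=u(Y)$ and $X'=u(Y')$ conditionally on $Y$, since $u(Y)$ is a function of $Y$.

In the first row, this follows from (1) and convexity of the KL divergence.

In the second row, $e^{-\gamma^*u_\alpha(Y)}=(\int f_Y^\alpha d\pi)^{1/\alpha}$. Hölder's inequality gives

$$
\Big(\int f_{Y'}^\alpha\,d\pi\Big)^{1/\alpha}\le\Big(\int_{\{f_Y>0\}} f_{Y'}f_Y^{\alpha-1}\,d\pi\Big)\Big(\int f_Y^\alpha\,d\pi\Big)^{(1-\alpha)/\alpha}.
$$

By (1), the right side has conditional mean $e^{-\gamma^*u_\alpha(Y)}$.

In the third row, $f_Y$ is a log-concave density and hence is bounded. Apply (4) with $d=p$, using (1) and Theorem 3(a). ∎

**Remark 1.** The proofs of (4) and of part (a) also apply with Lebesgue measure in place of $\pi$. Thus, for any log-concave $\Theta$ in $\mathbb R^p$ and any observation $Z$,

$$
\int e^{h(\Theta\mid Z=z)/p}\,\mathbb P_Z(dz)\le e^{h(\Theta)/p},
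$$

where $h$ denotes differential entropy. By Corollary 2(a), the coefficient $1/p$ cannot be increased.

This inequality covers all log-concave priors when the utility is the reduction in entropy. For the KL gain, the prior matters. With a standard normal prior and $Y=\Theta+\mathcal E$, one has $d(\mu_y)\ge\operatorname{Var}_{\mu_y}(\log f_y)=(1+y^2)/8$, which is unbounded in $y$.

### 3.4 Reduction to weak sensors

A sensor of strength $\varepsilon$ typically changes the gain by a fluctuation of order $\varepsilon$ and a drift of order $\varepsilon^2$. The ratio of drift to variance decides which criteria accept it.

For $\gamma>0$, a *$\gamma$-step* is a family $(\Delta_\varepsilon)_{0<\varepsilon\le1}$ in $\mathcal X$ with a common lower bound such that, for some $\sigma>0$ and every $q\ge1$,

$$
\mathbb E\Delta_\varepsilon=\tfrac12\gamma\sigma^2\varepsilon^2+O(\varepsilon^3),\qquad
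\mathbb E\Delta_\varepsilon^2=\sigma^2\varepsilon^2+O(\varepsilon^3),\qquad
\mathbb E|\Delta_\varepsilon|^q=O(\varepsilon^q). \tag{5}
$$

We say that $\rho$ *accepts* $\Delta\in\mathcal X$ if

$$
\rho(X)\le\rho(X+\mathbf 1_A\Delta) \tag{6}
$$

for every $X\in\mathcal X$ and every event $A$, with $\Delta$ independent of $(X,\mathbf 1_A)$. It suffices to check (6) for $X$ with finitely many values, by continuity along the rounding

$$
[X]_n=\lfloor n\min(X,n)\rfloor/n.
$$

**Lemma 4.** *Let $\gamma^*\ge0$. Suppose that, for every $\gamma>\gamma^*$, a criterion $\rho$ accepts all members of some $\gamma$-step. Then $\rho$ is monotone for $\preceq_{\gamma^*}$.*

The proof is in Appendix A.2. Because $\rho$ depends only on distributions, each of the many steps in that proof can be realized by a different experiment. No single posterior has to keep a special form along the way.

## 4 Sensor constructions

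Assume (i) of Theorem 1 and fix $\gamma>\gamma^*$. We construct a $\gamma$-step satisfying (6). By Lemma 4, this completes the proof of the theorem.

Let $X$ have finitely many values and let $A$ be an event. List the values of $(X,\mathbf 1_A)$ as $(x_i,\chi_i)$, with probabilities $w_i>0$, for $i=1,\dots,k$. Cut the cube along its first coordinate into slabs $\Omega_i$ of volume $w_i$. Let $I$ be the index of the slab containing $\Theta$. Then $(x_I,\chi_I)$ has the distribution of $(X,\mathbf 1_A)$.

### 4.1 Case 1: Nonlinear models with Gaussian noise

Here $0<\alpha\le1$. The first experiment will reveal almost nothing about a sign $\tau$, although its gain conditional on $\tau$ depends strongly on $\tau$. The added sensor measures $\tau$ weakly.

#### 4.1.1 The step

For $r>0$ and $t\in[-1,1]$, define

$$
H(t)=
\begin{cases}
rt+\frac12(1+t)\log(1+t)+\frac12(1-t)\log(1-t),&\alpha=1,\\[6pt]
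-\dfrac1{1-\alpha}\log\dfrac{e^{-(1-\alpha)r}(1+t)^\alpha+e^{(1-\alpha)r}(1-t)^\alpha}{2\cosh((1-\alpha)r)},&\alpha<1.
\end{cases}
$$

This function is bounded, is smooth near zero, and has $H(0)=0$.

For $\alpha=1$, we have $H'(0)=r$ and $H''(0)=1$. For $\alpha<1$, put $c=\tanh((1-\alpha)r)$. Then

$$
H'(0)=\frac{\alpha c}{1-\alpha},\qquad H''(0)=\alpha+\frac{\alpha^2c^2}{1-\alpha},\qquad
\frac{H''(0)}{H'(0)^2}=1-\alpha+\frac{(1-\alpha)^2}{\alpha c^2}.
$$

In both cases, $H''(0)/H'(0)^2$ ranges over $((1-\alpha)/\alpha,\infty)$ as $r$ varies. Choose $r$ so that this ratio equals $\gamma$.

Let $\tau$ be a uniform random sign and $\mathcal E'$ an independent standard normal variable. Put

$$
t_\varepsilon=\mathbb E[\tau\mid\varepsilon\tau+\mathcal E']=\tanh\big(\varepsilon(\varepsilon\tau+\mathcal E')\big),\qquad \Delta_\varepsilon=H(t_\varepsilon).
$$

The variable $t_\varepsilon$ is symmetric, with $\mathbb Et_\varepsilon^2=\varepsilon^2+O(\varepsilon^4)$ and $\mathbb E|t_\varepsilon|^q=O(\varepsilon^q)$. Also,

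$$
H(t)=H'(0)t+\tfrac12H''(0)t^2+O(|t|^3)
$$

uniformly on $[-1,1]$. Hence (5) holds with $\sigma=H'(0)$.

#### 4.1.2 The sensors

Choose $C$ so large that the numbers

$$
a_{is}=C+x_i+\log w_i+sr\qquad(1\le i\le k,\ s=\pm1)
$$

are positive, and put $b_{is}=\sqrt{2a_{is}/\alpha}$. Divide each slab along the first coordinate into $2n$ equal parts, labeled by $(\tau,J)\in\{\pm1\}\times\{1,\dots,n\}$. The labels $I,\tau,J$ are then independent functions of $\Theta$.

With independent standard normal noises, let $Y=(Y_0,\dots,Y_n)$ and $Z$ be given by

$$
Y_0=nI+\mathcal E_0,\qquad Y_j=b_{I\tau}\mathbf 1_{\{J=j\}}+\mathcal E_j\quad(1\le j\le n),\qquad Z=\varepsilon\chi_I\tau+\mathcal E'. \tag{7}
$$

The coordinates $Y_1,\dots,Y_n$ form the familiar detection problem with one weak signal hidden among many noise variables.

The forward maps in (7) are step functions of $\theta_1$. For fixed $n$, they are almost-everywhere limits of uniformly bounded polynomials. If a vector forward map has norm at most $M$, its log-likelihood oscillates in $\theta$ by at most $2M|y|+M^2$, and this also bounds the utility. Dominated convergence therefore shows that the utilities of the polynomial models converge regularly to those of (7). Condition (i) passes to the limit:

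$$
\rho(u_\alpha(Y))\le\rho(u_\alpha(Y,Z)). \tag{8}
$$

#### 4.1.3 Limiting utilities

Now let $n\to\infty$. Define

$$
L_{isj}=\exp(b_{is}Y_j-b_{is}^2/2),\qquad \bar L_{is}=\frac1n\sum_{j=1}^nL_{isj}.
$$

All but one of $Y_1,\dots,Y_n$ equal their noise variables. The distribution of the exceptional one does not depend on $n$. The law of large numbers thus gives, in probability,

$$
\bar L_{is}\to1,\qquad \frac1n\sum_jL_{isj}^\alpha\to e^{-\alpha(1-\alpha)b_{is}^2/2},\qquad \frac1n\sum_jL_{isj}\log L_{isj}\to \frac{b_{is}^2}2 .
$$

Given the data and $(I,\tau)=(i,s)$, the label $J$ has probabilities $L_{isj}/(n\bar L_{is})$, whether or not the data include $Z$. Let $D_{is}$ be the divergence of order $\alpha$ of this distribution from the uniform one. The limits above show that $D_{is}\to a_{is}$.

Let $\phi$ be the standard normal density. The posterior probability $q_{is}$ of $(I,\tau)=(i,s)$ is proportional to $w_i\phi(Y_0-ni)\bar L_{is}$. When $Z$ is observed, there is an extra factor $\phi(Z-\varepsilon\chi_is)$. Therefore

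$$
q_{is}-\mathbf 1_{\{i=I\}}\frac{1+st}2\to0\quad\text{in probability},
$$

where $t=0$ for the data $Y$, and $t=\chi_It_\varepsilon$ for the data $(Y,Z)$.

The likelihood depends on $\Theta$ only through the labels. For $\alpha=1$ and $\alpha<1$ respectively, it follows that

$$
u_1=\sum_{i,s}q_{is}\Big(\log\frac{2q_{is}}{w_i}+D_{is}\Big),\qquad
e^{-(1-\alpha)u_\alpha}=\sum_{i,s}q_{is}^\alpha\Big(\frac{w_i}2\Big)^{1-\alpha}e^{-(1-\alpha)D_{is}}.
$$

Substituting the limits gives, in distribution,

$$
u_\alpha(Y)\to C'+x_I,\qquad u_\alpha(Y,Z)\to C'+x_I+\chi_I\Delta_\varepsilon, \tag{9}
$$

with $\Delta_\varepsilon$ independent of $I$. Here $C'=C$ if $\alpha=1$, and $C'=C-(1-\alpha)^{-1}\log\cosh((1-\alpha)r)$ otherwise.

It remains to bound the moments. For either data set,

$$
0\le u_\alpha\le u_1\le\max_i\log\frac2{w_i}+\mathbb E\Big[\log\frac{L_{I\tau J}}{\bar L_{I\tau}}\ \Big|\ \text{data}\Big].
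$$

Put $b=\max b_{is}$. The arithmetic–geometric mean inequality gives

$$
\log\frac{L_{I\tau J}}{\bar L_{I\tau}}\le b_{I\tau}\Big(Y_J-\frac1n\sum_{j=1}^nY_j\Big)\le b\Big(b+|\mathcal E_J|+\Big|\frac1n\sum_{j=1}^n\mathcal E_j\Big|\Big).
$$

Each moment of the right side is bounded uniformly in $n$. By conditional Jensen, the convergence in (9) is regular. Passing to the limit in (8) and subtracting $C'$ proves (6). ∎

### 4.2 Case 2: Log-concave models

Here $\gamma>1/p$. The first sensor will produce truncated exponential posteriors. The added sensor measures the posterior log-density weakly.

#### 4.2.1 The step

Let $W$ have density $\kappa(w)\propto\exp(-\sum_jw_j)$ on $[0,R]^p$, and put

$$
\ell=\log\kappa(W)-\mathbb E\log\kappa(W)=-\sum_{j=1}^p(W_j-\mathbb EW_j).
$$

The variance $v=\operatorname{Var}\ell$ is continuous in $R$. It tends to $0$ as $R\to0$ and to $p$ as $R\to\infty$. Choose $R$ so that $v=1/\gamma$.

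Let $\zeta=\varepsilon\ell+\mathcal E'$, with $\mathcal E'$ an independent standard normal variable. Let $\kappa_\zeta$ be the conditional density of $W$ given $\zeta$, and define

$$
\Delta_\varepsilon=h(\kappa)-h(\kappa_\zeta)=\mathrm{KL}(\kappa_\zeta\|\kappa)+\mathbb E[\ell\mid\zeta]. \tag{10}
$$

Then $\Delta_\varepsilon\ge-\|\ell\|_\infty$. Appendix A.3 shows that

$$
\mathbb E\Delta_\varepsilon=\tfrac12v\varepsilon^2+O(\varepsilon^3),\qquad \mathbb E\Delta_\varepsilon^2=v^2\varepsilon^2+O(\varepsilon^3),\qquad\mathbb E|\Delta_\varepsilon|^q=O(\varepsilon^q). \tag{11}
$$

This is a $\gamma$-step with $\sigma=v$.

#### 4.2.2 The sensors

For small $\delta>0$, put $\delta_i=\delta e^{-x_i/p}$. Take $\Theta,W,\mathcal E'$ independent, and define

$$
V=\Theta-\delta_IW,\qquad Y=(I,V),\qquad Z=\Big(I,\ -\frac{\varepsilon\chi_I}{\delta_I}\sum_{j=1}^p\Theta_j+\mathcal E'\Big).
$$

The sensors $Y$ and $Z$ are conditionally independent given $\Theta$. Their likelihoods are

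$$
\mathbf 1_{\Omega_i}(\theta)\,\delta_i^{-p}\kappa\Big(\frac{\theta-y}{\delta_i}\Big)
\qquad\text{and}\qquad
\mathbf 1_{\Omega_i}(\theta)\,\phi\Big(z+\frac{\varepsilon\chi_i}{\delta_i}\sum_j\theta_j\Big).
$$

Both are log-concave in $\theta$.

#### 4.2.3 Limiting utilities

Let $C_\delta=-h(\kappa)-p\log\delta$. The event $V+\delta_I[0,R]^p\subset\Omega_I$ is determined by $Y$, and its probability tends to one as $\delta\to0$. On this event, $W$ has conditional density $\kappa$ given $Y$, so

$$
u_1(Y)=C_\delta+x_I.
$$

The second coordinate of $Z$ equals $\varepsilon\chi_I\ell+\mathcal E'$ plus a function of $Y$. On the same event, the conditional distribution of $u_1(Y,Z)-u_1(Y)$ given $Y$ is therefore that of $\chi_I\Delta_\varepsilon$. Consequently, in distribution,

$$
u_1(Y)-C_\delta\to x_I,\qquad u_1(Y,Z)-C_\delta\to x_I+\chi_I\Delta_\varepsilon, \tag{12}
$$

with $\Delta_\varepsilon$ independent of $I$.

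We check that this convergence is regular. Every posterior is supported in a cube of side $\delta_IR$. Both variables in (12) are thus at least $\min_ix_i+h(\kappa)-p\log R$.

For the upper bound, let $e(i,y)$ be the marginal density of $(I,V)$. Then $f_Y\le\|\kappa\|_\infty\delta_I^{-p}/e(I,V)$. On the support of $f_Y$, the mean of the second coordinate of $Z$ varies by at most $pR$. Observing $Z$ therefore multiplies the posterior density by at most $\exp((|\mathcal E'|+pR)^2/2)$. Since $u_1$ is at most the logarithm of the supremum of the posterior density, both variables in (12) are at most

$$
C_0-\log e(I,V)+\tfrac12(|\mathcal E'|+pR)^2,
$$

where $C_0$ does not depend on $\delta$.

For small $\delta$ we have $V\in[-1,1]^p$, so $\mathbb P(-\log e(I,V)>t)\le k2^p\exp(-t)$. All moments are therefore bounded uniformly in $\delta$. Applying (i), subtracting $C_\delta$ and letting $\delta\to0$ proves (6). ∎

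## 5 Conclusions

Under a uniform prior on a cube, we classified the continuous, law-invariant, translation-equivariant criteria that never prefer less data. In each of the three settings, the answer is a stochastic order indexed by one number.

With the KL gain, no risk aversion is possible over all polynomial models with Gaussian noise. It becomes possible when the likelihoods are log-concave, with sharp entropic coefficient $1/p$. It also becomes possible when the gain has Rényi order $\alpha<1$, with sharp coefficient $(1-\alpha)/\alpha$. Mean–variance and CVaR fail in all three settings.

The negative results concern classes of models. They show that a reversal occurs somewhere in the class, and the nonlinear construction may need many sensors and a high degree. They do not imply a reversal in any particular application. For a given posterior with a bounded density ratio, formula (3) provides an exact test for entropic risk.

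Two problems left open are the classification for nonlinear models with a fixed number of sensors, and the classification for Rényi gains in log-concave models.

## Appendix A: Derivations

### A.1 Proof of Theorem 3

Put

$$
F(\beta)=\log\int f^\beta d\pi,\qquad g=D(\mu)-\log f,\qquad \Lambda(\beta)=F(\beta)-(\beta-1)D(\mu).
$$

Then $F(1)=0$ and $F'(1)=D(\mu)$. The function $g$ is $\mu$-integrable with mean zero, and $\Lambda(\beta)=\log\int e^{(1-\beta)g}d\mu$.

For $\nu\ll\mu$ with $g\in L^1(\nu)$, write $m(\nu)=\int g\,d\nu$. The Gibbs variational inequality gives

$$
D(\nu)-D(\mu)=\mathrm{KL}(\nu\|\mu)-m(\nu)\ge-\beta m(\nu)-\Lambda(\beta). \tag{A.1}
$$

Equality holds for $\nu=f_\beta\pi$, where $f_\beta=f^\beta e^{-F(\beta)}$.

**Step 1: Sufficiency.** Suppose that $d\ge d(\mu)$, so that $\Lambda(\beta)\le d(\beta-1-\log\beta)$. Dividing by $\beta-1$ and letting $\beta\to\infty$ shows that $g\ge-d$ holds $\mu$-almost everywhere. Thus $m=m(\nu)\ge-d$. By (A.1),

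$$
D(\nu)-D(\mu)\ge-\beta(m+d)+d+d\log\beta\qquad(\beta>0). \tag{A.2}
$$

If $m>-d$, the right side has maximum $-d\log(1+m/d)$, attained at $\beta=d/(m+d)$. If $m=-d$, letting $\beta\to\infty$ gives $D(\nu)=\infty$. In both cases,

$$
e^{-(D(\nu)-D(\mu))/d}\le1+\frac{m(\nu)}d. \tag{A.3}
$$

For log-concave $\mu$ and $d=p$, this is the zero-curvature form of [3, Theorem 2.1].

If $\nu$ is random with $\mathbb E\nu=\mu$, then $g\in L^1(\nu)$ almost surely and $\mathbb E\,m(\nu)=0$. Averaging (A.3) proves (4).

**Step 2: Necessity.** Suppose that $\Lambda(\beta)>d(\beta-1-\log\beta)$ for some $\beta$, and take $\nu=f_\beta\pi$. Both $D(\nu)$ and $m=m(\nu)$ are finite. Equality in (A.1) shows that $D(\nu)-D(\mu)$ is strictly below the right side of (A.2). Hence (A.3) fails if $m>-d$. It also fails if $m\le-d$, since its left side is positive.

The function $f^\beta\log f$ is bounded. By bounded convergence, the failure persists when $\nu$ is conditioned on $\{f\ge1/n\}$ for large $n$. We may therefore assume that $d\nu/d\mu$ is bounded.

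We now use the usual splitting of a belief [9]. For small $q>0$, take a binary observation with success probability $q\,(d\nu/d\mu)(\theta)$. The update of $\mu$ is $\nu$ with probability $q$, and is $\nu_0=(\mu-q\nu)/(1-q)$ otherwise.

Since $d\nu_0/d\mu=1+O(q)$ uniformly, we have $\mathrm{KL}(\nu_0\|\mu)=O(q^2)$. Also $m(\nu_0)=-qm(\nu)/(1-q)$. By the identity in (A.1), the ratio of the left side of (4) to its right side is

$$
1+q\Big[e^{-(D(\nu)-D(\mu))/d}-1-\frac{m(\nu)}d\Big]+O(q^2).
$$

This exceeds one for small $q$.

**Step 3: Log-concave posteriors.** Fradelizi, Madiman and Wang [5, Theorem 2.9] prove that, for a log-concave density $f$ on $\mathbb R^p$, the function $\beta\mapsto\beta^p\int f^\beta dx$ is log-concave on $(0,\infty)$. Extend $f$ by zero outside the convex body. Then $p\log\beta+F(\beta)$ is concave and lies below its tangent at $\beta=1$:

$$
p\log\beta+F(\beta)\le(\beta-1)(p+D(\mu)).
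$$

This is the statement $d(\mu)\le p$.

**Step 4: Bounded posteriors.** Let $\varphi\le e^M$ be any probability density with respect to $\pi$. Then

$$
\operatorname{Var}_{\varphi\pi}(\log\varphi)\le\int\varphi\Big(\log\varphi-\frac M2\Big)^2d\pi=\frac{M^2}4+\int\varphi\log\varphi\,(\log\varphi-M)\,d\pi.
$$

The last integrand is nonpositive where $\varphi\ge1$. Where $\varphi=e^{-t}<1$, it equals $e^{-t}t(t+M)\le1+M$. The variance is therefore at most $(M+2)^2/4$.

Put $d_0=(L+2)^2/4$, and note that $\beta^2F''(\beta)=\operatorname{Var}_{f_\beta\pi}(\log f_\beta)$.

For $\beta\le1$, we have $\int f^\beta d\pi\ge e^{-(1-\beta)L}$, so $f_\beta\le e^L$. Hence $F''(\beta)\le d_0/\beta^2$. Integrating twice gives $\Lambda(\beta)\le d_0(\beta-1-\log\beta)$.

For $\beta\ge1$, we have $f_\beta\le e^{\beta L}$, so $F''(\beta)\le d_0$. Also $F'(\beta)\le L$ and $F'(1)\ge0$. Thus

$$
\Lambda'(\beta)\le\min\{d_0(\beta-1),L\}\le(d_0+L)(1-1/\beta).
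$$

Integrating and combining the two ranges yields $d(\mu)\le d_0+L\le(L+4)^2/4$.

For the lower bound, let $f=e^L$ on a set of prior probability $e^{-L}/2$, and let $f$ be constant elsewhere. Under $\mu$, the variable $\log f$ takes two equally likely values that are at least $L$ apart. Hence $d(\mu)\ge\operatorname{Var}_\mu(\log f)\ge L^2/4$. ∎

### A.2 Proof of Lemma 4

The argument borrows Skorokhod's device of producing a two-point distribution by stopping a walk when it leaves an interval.

**Step 1: Two-point spreads.** Let $X\in\mathcal X$ equal $x$ on an event $A_0$. Fix $a<x<b$ and $\gamma>\gamma^*$. Let $S$ be an independent variable with values in $\{a,b\}$ and $\mathbb Ee^{-\gamma S}=e^{-\gamma x}$. We claim that

$$
\rho(X)\le\rho(X\mathbf 1_{A_0^c}+S\mathbf 1_{A_0}). \tag{A.4}
$$

Take an accepted $\gamma$-step with lower bound $-B\le 0$. Let $\Delta^{(1)},\Delta^{(2)},\dots$ be independent copies of $\Delta_\varepsilon$, also independent of $(X,\mathbf 1_{A_0})$. Define

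$$
S_0=x,\qquad S_{j+1}=S_j+\mathbf 1_{\{a<S_j<b\}}\Delta^{(j+1)}.
$$

Repeated use of (6) gives (A.4) with $S_n$ in place of $S$, for every $n$. It remains to show that $S_n\to S$ regularly when $n=\lceil\varepsilon^{-3}\rceil$ and $\varepsilon\to0$.

Let $T$ be the exit time from $(a,b)$. Put $T_n=\min(T,n)$ and $M=\max_{j\le T_n}|\Delta^{(j)}|$. The event $\{j\le T_n\}$ is independent of $\Delta^{(j)}$, so

$$
\mathbb EM^q\le\mathbb ET_n\,\mathbb E|\Delta_\varepsilon|^q.
$$

Since $a-B\le S_n\le b+M$, Wald's identity gives

$$
\mathbb ET_n\,\mathbb E\Delta_\varepsilon=\mathbb ES_n-x\le b-x+\big(\mathbb ET_n\,\mathbb E\Delta_\varepsilon^2\big)^{1/2}.
$$

By (5), this implies $\mathbb ET_n=O(\varepsilon^{-2})$. Therefore $\mathbb P(T>n)=O(\varepsilon)$, and $\mathbb EM^q=O(\varepsilon^{q-2})$ for $q\ge3$. All moments of $S_n$ thus stay bounded, and its distance from $\{a,b\}$ tends to zero in probability.

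Taylor's formula, the lower bound on $\Delta_\varepsilon$ and (5) give $\mathbb Ee^{-\gamma\Delta_\varepsilon}=1+O(\varepsilon^3)$. Hence

$$
\mathbb Ee^{-\gamma S_n}-e^{-\gamma x}=\big(\mathbb Ee^{-\gamma\Delta_\varepsilon}-1\big)\,\mathbb E\sum_{j<T_n}e^{-\gamma S_j}=O(\varepsilon).
$$

This identifies the limiting probabilities of $a$ and $b$ as those of $S$, and proves (A.4).

**Step 2: Finite distributions.** Let $X$ and $X'$ have finitely many values. Suppose that, for each value $x$ of $X$, the conditional distribution $Q_x$ of $X'$ satisfies

$$
\min\operatorname{supp}Q_x<x<K_{\gamma^*}(Q_x). \tag{A.5}
$$

The function $\gamma\mapsto K_\gamma(Q_x)$ is continuous and tends to $\min\operatorname{supp}Q_x$ as $\gamma\to\infty$. Choose $\gamma_x>\gamma^*$ with $K_{\gamma_x}(Q_x)=x$. Under $Q_x$, the variable $e^{-\gamma_xX'}-e^{-\gamma_xx}$ then has mean zero.

A finitely supported distribution with mean zero is a finite mixture of mean-zero distributions on at most two points. To see this, choose a negative and a positive atom, remove the largest possible multiple of the mean-zero distribution on that pair, and repeat.

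Thus $Q_x$ is a finite mixture of the point mass at $x$ and of distributions covered by Step 1. Split $\{X=x\}$ into events with the mixture weights, using auxiliary randomization. Applying (A.4) to these events one at a time, for each $x$, gives $\rho(X)\le\rho(X')$.

**Step 3: Approximation.** Let $X$ and $X'$ be coupled as in (2) with $\gamma=\gamma^*$. Fix $n$ and $\eta>0$. The variable $[X]_n$ is a function of $X$ and is at most $X$. Writing $K_{\gamma^*}(\,\cdot\mid[X]_n)$ for the entropic risk of the conditional distribution, we obtain

$$
K_{\gamma^*}(X'\mid[X]_n)\ge[X]_n.
$$

Since $[X]_n$ has finitely many values, dominated convergence gives $K_{\gamma^*}([X']_m\mid[X]_n)>[X]_n-\eta$ for all large $m$.

On an independent event of probability $\delta$, replace $[X']_m$ by a fixed constant below $\min[X]_n-\eta$. For small $\delta>0$, the variable $[X]_n-\eta$ and the modified variable satisfy (A.5). Apply Step 2, and then let $\delta\to0$, $m\to\infty$, $\eta\to0$ and $n\to\infty$, in that order. Each convergence is regular, so $\rho(X)\le\rho(X')$. ∎

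### A.3 Moments of the log-concave step

Fix the value of $\zeta$, and regard $\ell$ as a bounded function on $[0,R]^p$. Put

$$
\psi=\varepsilon\zeta\ell-\tfrac12\varepsilon^2\ell^2,\qquad \eta=\varepsilon(1+|\zeta|).
$$

Then $\|\psi\|_\infty=O(\eta)$. All implied constants in this subsection depend only on $p$, $R$ and, for $q$th moments, $q$.

Let $P_t\propto e^{t\psi}\kappa$ for $0\le t\le1$, so that $P_1$ has density $\kappa_\zeta$. Differentiating in $t$ gives

$$
\mathbb E[\ell\mid\zeta]=\int_0^1\operatorname{Cov}_{P_t}(\ell,\psi)\,dt,\qquad
\mathrm{KL}(\kappa_\zeta\|\kappa)=\int_0^1t\operatorname{Var}_{P_t}(\psi)\,dt.
$$

The $t$-derivatives of this covariance and this variance are third central moments. They are $O(\eta^2)$ and $O(\eta^3)$ respectively, whatever the size of $\eta$. Evaluating the covariance and variance at $t=0$ yields

$$
\mathbb E[\ell\mid\zeta]=\varepsilon v\zeta+O(\eta^2),\qquad \mathrm{KL}(\kappa_\zeta\|\kappa)=\tfrac12\varepsilon^2v\zeta^2+O(\eta^3).
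$$

The first quantity has mean exactly zero. Moreover, $\mathbb E\zeta^2=1+\varepsilon^2v$, and each moment of $\zeta$ is bounded for $\varepsilon\le1$. Substituting into (10) proves (11). ∎

### A.4 Proof of Corollary 2(d)

Every mixture of the stated form is additive. It is continuous by dominated convergence, because $K_\gamma(X)$ lies between $\operatorname{ess\,inf}X$ and $\mathbb EX$. It is data-monotone by part (a).

For the converse we use [12, Theorem 1]. It applies to any law-invariant functional on bounded random variables that fixes constants, respects first-order stochastic dominance and adds over independent summands. It states that such a functional equals $\int_{[-\infty,\infty]}K_\gamma\,m(d\gamma)$ for a probability measure $m$. Here $K_\gamma$ is given by the same formula for $\gamma<0$, and $K_{-\infty}$ and $K_\infty$ are the essential supremum and infimum. An additive data-monotone criterion meets these hypotheses by (iii).

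**Step 1: No mass below zero.** Let $X_t=t$ with probability $e^{-\sqrt t}$, and $X_t=0$ otherwise. Then $X_t\to0$ regularly as $t\to\infty$, so $\rho(X_t)\to0$. However, $K_\gamma(X_t)\ge0$ for every $\gamma$, and $K_\gamma(X_t)\ge t-\sqrt t/|\gamma|\to\infty$ for $\gamma<0$. Fatou's lemma gives $m([-\infty,0))=0$.

**Step 2: No mass above the threshold.** Fix $c>\gamma^*$. Let $X_t=-t$ with probability $e^{-ct}$, and $X_t=0$ otherwise. Then $K_{\gamma^*}(X_t)\to0$. We also have $K_\gamma(X_t)\le0$ for all $\gamma$, and $K_\gamma(X_t)\le-t(1-c/\gamma)$ for $\gamma>c$. Part (a) gives

$$
K_{\gamma^*}(X_t)\le\rho(X_t)\le-t\int_{(c,\infty]}(1-c/\gamma)\,m(d\gamma).
$$

Letting $t\to\infty$ shows that $m((c,\infty])=0$.

Thus $m$ is supported on $[0,\gamma^*]$. The representation extends to $\mathcal X$ by continuity along $\min(X,n)$. ∎
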